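# Taking Turns: The Exact Step-Size Limit of Momentum in Multi-Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

STIMULUS-M (Liu et al., 2025) adds a heavy-ball term with coefficient $\alpha$ to variance-reduced multi-gradient descent. We ask how large its step size $\eta$ may be, and find that the exact answer depends on the number of objectives. For $S\ge2$ objectives that are $L$-smooth and bounded below, and $\alpha\ge 1/(2S)$, the threshold is
$$\eta_S=\frac{4S(1-\alpha)^2}{L\,[\,2(S-1)(1+\alpha)+1-\alpha\,]}.$$
Below it, the method with a suitable batch size reaches Pareto stationarity at rate $\mathcal O(1/T)$, with sample complexity $\mathcal O(n+\sqrt n\,\epsilon^{-1})$. Above it, a bounded noiseless run started at rest can stay away from stationarity forever. If only one objective is known to be bounded below, the threshold is $2(1-\alpha)^2/((1+\alpha)L)$ for every $\alpha$. A single objective tolerates steps of order $(1-\alpha)/L$, so the second objective costs a factor of order $1-\alpha$. This loss persists under strong convexity, and it shows that the published guarantees for STIMULUS-M need a further condition. In continuous time, we replace the damping condition $\gamma^2>L$ of Attouch and Garrigos by the sharp condition $\gamma^2>(1-1/S)L$.

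## 1 Introduction

**1) Background.** Multi-objective optimization (MOO) concerns the problem
$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)],\qquad f_s=\frac1n\sum_{j=1}^n f_{sj}.$$
Multi-gradient descent (Fliege and Svaiter, 2000; Désidéri, 2012) moves against $d(x)$, the shortest vector in the convex hull of the gradients. The STIMULUS method of Liu et al. (2025) computes this vector from recursive gradient estimates. Its variant STIMULUS-M adds the momentum term of Polyak (1964). With exact gradients, the variant reads
$$x_{t+1}=x_t+\alpha(x_t-x_{t-1})-\eta\,d(x_t).\tag{1}$$
Throughout, $\alpha\in[0,1)$ and $\beta:=1-\alpha$.

**2) Motivating example: momentum 0.9.** For one smooth objective that is bounded below, (1) drives the gradient to zero whenever $\eta L<2\beta$ (Zavriev and Kostyuk, 1993). At $\alpha=0.9$ this allows $\eta L<0.2$. One might expect the same for several objectives, since $-d(x)$ is a descent direction for all of them. We show that the limit for two objectives is $\eta L\approx0.0205$.

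**3) Related works and motivation.** Liu et al. (2025) state convergence theorems for STIMULUS-M whose step-size conditions involve neither $\alpha$ nor $S$. Other stochastic methods apply momentum to the weights or to the gradient estimates (Zhou et al., 2022; Fernando et al., 2023; Chen, 2026), which gives different dynamics.

The closest earlier work is by Attouch and Garrigos (2015). They study the continuous counterpart of (1),
$$\ddot x+\gamma\dot x+d(x)=0.\tag{2}$$
They prove that it is dissipative when $\gamma^2>L$, and deduce convergence of bounded trajectories for convex objectives. Later work avoids this restriction by changing the system, so that the weights depend on the inertial term (Sonntag and Peitz, 2022; see also Luo et al., 2025). To our knowledge, it was not known whether any such restriction is necessary.

For a single strongly convex objective, cycles and exact rates of heavy ball have been studied in depth (Goujaud et al., 2025; Pasechnyuk-Vilensky and Takáč, 2026; Hernanz, 2026). The obstruction found here needs at least two objectives. Our question is the following.

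> **(Q)** Which pairs $(\alpha,\eta)$ make STIMULUS-M converge on every smooth problem, and how does the answer change when an objective is added?

**Table 1.** Conditions for reaching Pareto stationarity with $S\ge2$ objectives.

| Setting | Earlier statement | This paper |
|---|---|---|
| One objective bounded below | $\eta\le\min\{\frac1{2L},\frac12\}$, any $\alpha$ (Liu et al.) | Exact threshold $\eta_\infty=\frac{2\beta^2}{(1+\alpha)L}$ |
| All objectives bounded below | The same | Exact threshold $\eta_S$, for $\alpha\ge\frac1{2S}$ |
| Strongly convex | Step size independent of $\alpha$ (Liu et al.) | Order $\beta^2/L$, for fixed $L/\mu>1$ |
| System (2), all bounded below | $\gamma^2>L$ (Attouch and Garrigos) | Exact threshold $\gamma^2=(1-\frac1S)L$ |

**4) Technical challenges.** The field $d$ is not a gradient, so the usual mechanical energy is unavailable. Following each objective separately gives only $\eta_\infty$. To reach $\eta_S$ we use the fact that at every step some objective changes by no more than the currently selected mixture does. That objective varies with time, so the argument must be made on the sum.

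For the matching examples, we let the objectives take turns. One of them determines the direction and decreases, while inertia carries the other $S-1$ uphill. The threshold is the step size at which these changes balance over a full round.

**5) Main contributions.**

- We determine both nonconvex thresholds, including their constants, for every $S\ge2$ (Theorems 1 and 2). Variance reduction retains the full range of step sizes.
- We show that the order $\beta^2$ is already forced by two strongly convex objectives with a common minimizer and any condition number above one (Theorem 3).
- We determine the exact damping threshold of (2) on smooth objectives that are bounded below (Theorem 4).

## 2 Preliminaries

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Let $d(x)$ be the minimum-norm element of $\operatorname{conv}\{\nabla f_s(x):s\in[S]\}$.

**Definition 1 (Stationarity).** A point $x$ is *Pareto stationary* if $d(x)=0$. A random point is *$\epsilon$-stationary* if $\mathbb E\|d(x)\|^2\le\epsilon$.

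**Definition 2 (Sample complexity).** One oracle call returns $\nabla f_{sj}(x)$ for one index $j$ and all $s$. The sample complexity is the number of calls used to produce an $\epsilon$-stationary point.

We use one property of projections. If $d$ is the minimum-norm element of a closed convex set, then
$$\langle u,d\rangle\ge\|d\|^2\quad\text{for every }u\text{ in the set}.\tag{3}$$

## 3 The STIMULUS-M Algorithm

The algorithm has an epoch length $q$ and a batch size $b$. It starts *at rest*, meaning $x_{-1}=x_0$. Iteration $t\ge0$ has three steps.

1. If $q$ divides $t$, set $u_t^s=\nabla f_s(x_t)$. Otherwise draw a batch $\mathcal A_t$ of $b$ independent uniform indices and set
$$u_t^s=u_{t-1}^s+\frac1b\sum_{j\in\mathcal A_t}\big(\nabla f_{sj}(x_t)-\nabla f_{sj}(x_{t-1})\big).$$
2. Let $d_t=\sum_s\lambda_t^su_t^s$ be the minimum-norm element of $\operatorname{conv}\{u_t^s:s\in[S]\}$, with $\lambda_t$ in the simplex.
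3. Set $x_{t+1}=x_t+\alpha(x_t-x_{t-1})-\eta d_t$.

We call a run *exact* if $u_t^s=\nabla f_s(x_t)$ throughout, so that it follows (1). If $f_{sj}=f_s$ for all $j$, every run is exact, whatever the batch sizes. Our counterexamples therefore also apply to the adaptive-batch variant STIMULUS-M$^+$.

## 4 Pareto Stationarity Convergence Analysis

**Assumption 1.** Every $f_s$ is $L$-smooth, and $S\ge2$.

**Assumption 2.** For all $s,x,y$, we have $\frac1n\sum_j\|\nabla f_{sj}(x)-\nabla f_{sj}(y)\|^2\le\bar L^2\|x-y\|^2$.

Assumption 2 is the usual condition for recursive estimators. It is not needed for exact runs. The two thresholds are
$$\eta_\infty=\frac{2\beta^2}{(1+\alpha)L},\qquad \eta_S=\frac{4S\beta^2}{[2(S-1)(1+\alpha)+\beta]L}.$$
As $S$ grows, $\eta_S$ decreases to $\eta_\infty$. All proofs are in the appendices.

### 4.1 The Non-convex Setting

**Theorem 1 (Convergence below the threshold).** *Let Assumptions 1 and 2 hold, together with one of the following.*

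*(a) Some $f_s$ is bounded below. Put $\eta_*=\eta_\infty$ and $D=f_s(x_0)-\inf f_s$.*

*(b) Every $f_s$ is bounded below and $\alpha\ge1/(2S)$. Put $\eta_*=\eta_S$ and $D=\frac1S\sum_s(f_s(x_0)-\inf f_s)$.*

*Let $0<\eta<\eta_*$, and set $\delta=1-\eta/\eta_*$ and $K=36S\,(\eta\bar L/(\beta^2\delta))^2$. If $b\ge Kq$, or if the run is exact, then*
$$\sum_{t=0}^\infty\mathbb E\|d(x_t)\|^2\le\frac{36D}{\eta\beta\delta}.$$

In particular, $d(x_t)\to0$ almost surely.

**Corollary 1 (Sample complexity).** *Take $q=\lceil\sqrt n\rceil$, $b=\lceil Kq\rceil$ and $T=\lceil36D/(\eta\beta\delta\epsilon)\rceil$. A uniformly chosen iterate among the first $T$ is $\epsilon$-stationary. It costs at most $n\lceil T/q\rceil+2bT=\mathcal O(n+\sqrt n\,\epsilon^{-1})$ oracle calls, with the other parameters fixed.*

Neither threshold can be raised.

**Theorem 2 (Failure above the threshold).** *Let $S\ge2$, $L>0$ and $\alpha\in[0,1)$.*

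*(a) If $\eta>\eta_\infty$, there are $S$ objectives on $\mathbb R^4$, all $L$-smooth and all but one bounded below, with an exact run from rest satisfying $\inf_t\|d(x_t)\|>0$.*

*(b) If $\eta>\eta_S$, there are $S$ objectives on $\mathbb R^5$, all $L$-smooth and bounded below, with a bounded exact run from rest satisfying $\inf_t\|d(x_t)\|>0$.*

We make two remarks.

**1)** The conclusion of Theorem 2(a) contradicts Theorem 3 of Liu et al. (2025) as stated. That theorem allows $L=1$ and $\alpha=\eta=1/2$, whereas $\eta_\infty=1/3$. The gap is in the proof of their Lemma 3, which replaces $\langle\nabla f_s(x_t),d_i\rangle$ by $\langle\nabla f_s(x_i),d_i\rangle$ for $i<t$. Theorem 1 recovers their claimed orders in $T$, $n$ and $\epsilon$ on the correct range. Our examples do not affect their methods without momentum.

**2)** A single objective that is unbounded below has the same effect on the threshold as infinitely many bounded ones. It can determine the direction forever, so the others never get a turn.

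### 4.2 The Strongly Convex Setting

**Theorem 3 (Failure under strong convexity).** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge2$, $0<\mu<L$, $\eta L\le1$ and*
$$\beta\le c_0(1-\mu/L)\sqrt{\eta L}.$$
*Then there are $S$ objectives on $\mathbb R^3$, all $\mu$-strongly convex and $L$-smooth, with a common minimizer $x^*$, and an exact run from rest such that $\|x_t-x^*\|\ge1$ for all $t$ and $\inf_t\|d(x_t)\|>0$.*

Together with Theorem 1(a), this shows that for fixed $L/\mu>1$ the range of safe step sizes has length of order $\beta^2/L$ as $\alpha\to1$. The example satisfies the quadratic-growth assumption of Liu et al. (2025). Their Theorem 4 therefore also needs a restriction on $\alpha$.

### 4.3 The Continuous-Time Setting

**Theorem 4 (Exact damping threshold).** *Let $S\ge2$ and $\gamma,L>0$.*

*(a) Suppose $\gamma^2>(1-1/S)L$, and all objectives are $L$-smooth and bounded below. Then along every $C^2$ solution of (2) on $[0,\infty)$, the functions $\dot x$, $\ddot x$ and $d(x)$ are square integrable, and $d(x(t))\to0$.*

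*(b) Suppose $\gamma^2<(1-1/S)L$. Then there are $S$ bounded $L$-smooth objectives on $\mathbb R^4$ for which (2) has a periodic solution with $\|d(x(t))\|$ constant and positive.*

Thus the constant in $\gamma^2>L$ can be improved for each $S$, and it is the best constant that works for all $S$ at once.

## 5 Numerical Values

We ran no experiments. Table 2 evaluates the formulas. For example, at $\alpha=1/2$ the step $1/(2L)$ is safe for exact runs on any two objectives that are bounded below, and it can fail on three.

**Table 2.** Limits on $\eta L$. The column $S=1$ is the classical sufficient bound $2\beta$. The other columns are exact.

| $\alpha$ | $S=1$ | $S=2$ | $S=3$ | $S=8$ | $S=40$ | $L\eta_\infty$ |
|---|---|---|---|---|---|---|
| 0.5 | 1 | 0.571 | 0.462 | 0.372 | 0.340 | 0.333 |
| 0.8 | 0.4 | 0.0842 | 0.0649 | 0.0504 | 0.0455 | 0.0444 |
| 0.9 | 0.2 | 0.0205 | 0.0156 | 0.0120 | 0.0108 | 0.0105 |

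## 6 Conclusion

With several objectives, the safe step size of heavy-ball multi-gradient descent is quadratic in $1-\alpha$, and its exact constant depends on the number of objectives. These are worst-case results, and we do not claim that the failing runs are typical. Three cases remain open:

- the behavior exactly at the thresholds;
- the threshold for $\alpha<1/(2S)$ when all objectives are bounded below, which we only place in $[\eta_\infty,\eta_S]$;
- the exact constant under convexity.

## Appendix A. Proof of Convergence

We use the following known theorem in both directions.

**Lemma 1** (Wells, 1973; Azagra et al., 2017, Proposition 3.2 and Theorem 3.4). *Let $(x_i,g_i,F_i)$ be any family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. An $L$-smooth $f$ with $f(x_i)=F_i$ and $\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,*
$$F_j-F_i\le\tfrac12\langle g_i+g_j,x_j-x_i\rangle+\tfrac L4\|x_j-x_i\|^2-\tfrac1{4L}\|g_j-g_i\|^2.\tag{4}$$

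**Notation.** Put $v_t=x_t-x_{t-1}$ and $a_t=v_t-v_{t-1}$, with $v_0=a_0=0$. Then $\eta d_t=\alpha v_t-v_{t+1}$. Let
$$\Delta_t^s=f_s(x_t)-f_s(x_{t-1}),\qquad E_t=\max_s\|u_t^s-\nabla f_s(x_t)\|.$$
For a horizon $T\ge1$, let
$$W=\sum_{t=1}^T\|v_t\|^2,\qquad Q=\sum_{t=1}^T\|a_t\|^2,\qquad \Xi=\sum_{t=0}^{T-1}E_t^2.$$
Summing $2\langle v_t,v_{t+1}\rangle=\|v_t\|^2+\|v_{t+1}\|^2-\|a_{t+1}\|^2$ gives
$$\eta^2\sum_{t=0}^{T-1}\|d_t\|^2=\beta^2W+\alpha\beta\|v_T\|^2+\alpha Q,\tag{5}$$
$$\eta\sum_{t=0}^{T-1}\langle d_t,v_{t+1}\rangle=-\beta W-\tfrac\alpha2\|v_T\|^2-\tfrac\alpha2Q.\tag{6}$$
Set $d_{-1}=0$, so that $\eta(d_t-d_{t-1})=\alpha a_t-a_{t+1}$ for $t\ge0$. The computation in (5), applied to $(a_t)$, gives the first inequality below. The triangle inequality gives the second:
$$\eta^2\sum_{t=0}^{T-1}\|d_t-d_{t-1}\|^2\ge\beta^2Q,\qquad \eta^2\sum_{t=0}^{T-1}\|d_t\|^2\le4W.\tag{7}$$

The next two lemmas hold on every sample path. The first is a discrete version of the estimate of Attouch and Garrigos (2015, Proposition 4.2).

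**Lemma 2 (All objectives).** *There are numbers $A_t\ge\max_s\Delta_t^s$ such that*
$$\beta\sum_{t=1}^TA_t+\alpha A_T\le\Big(\frac{(1+\alpha)L}2-\frac{\beta^2}\eta\Big)W-\frac{\alpha\beta}\eta\|v_T\|^2-\frac\alpha\eta Q+2\sqrt{\Xi W}.$$

*Proof.* Apply the smoothness upper bound from $x_t$ to $x_{t+1}$, and from $x_t$ to $x_{t-1}$. With (3), this gives
$$\begin{aligned}\Delta_{t+1}^s-\alpha\Delta_t^s&\le\langle\nabla f_s(x_t),-\eta d_t\rangle+\tfrac L2\big(\|v_{t+1}\|^2+\alpha\|v_t\|^2\big)\\&\le-\eta\|d_t\|^2+\eta E_t\|d_t\|+\tfrac L2\big(\|v_{t+1}\|^2+\alpha\|v_t\|^2\big)=:r_t.\end{aligned}$$
Define $A_0=0$ and $A_{t+1}=\alpha A_t+r_t$. By induction, $A_t\ge\Delta_t^s$ for all $s$. Moreover $\sum_{t=0}^{T-1}r_t=\beta\sum_{t=1}^TA_t+\alpha A_T$. Bound this sum using (5), (7) and Cauchy–Schwarz. ∎

**Lemma 3 (The best objective at each step).**
$$\begin{aligned}\sum_{t=1}^T\min_s\Delta_t^s\le{}&\Big(\frac L4-\frac\beta\eta\Big)W+\Big(\frac L4-\frac\alpha{2\eta}\Big)\|v_T\|^2+\Big(\frac L{4\beta^2}-\frac{1+\alpha}{4\eta}\Big)Q\\&+\frac\eta{2\beta}\|d_0\|^2+\Big(1+\frac2\beta\Big)\sqrt{\Xi W}.\end{aligned}$$

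*Proof.* Fix $t$. The mixture $f=\sum_s\lambda_t^sf_s$ is $L$-smooth, and $\|\nabla f(x_t)-d_t\|\le E_t$. Put $y=\nabla f(x_{t+1})-\nabla f(x_t)$. By (4),
$$\min_s\Delta_{t+1}^s\le\langle d_t,v_{t+1}\rangle+E_t\|v_{t+1}\|+\tfrac L4\|v_{t+1}\|^2+\tfrac12\langle y,v_{t+1}\rangle-\tfrac1{4L}\|y\|^2.\tag{8}$$

The vector $\sum_s\lambda_t^su_{t+1}^s$ belongs to the convex hull used at time $t+1$. It is within $E_t+E_{t+1}$ of $d_t+y$. Hence (3) gives
$$0\le\langle y,d_{t+1}\rangle-\langle d_{t+1}-d_t,d_{t+1}\rangle+(E_t+E_{t+1})\|d_{t+1}\|.\tag{9}$$

For $t\le T-2$, add $\eta/(2\beta)$ times (9) to (8). Since $\eta d_{t+1}=-\beta v_{t+1}-a_{t+2}$, the terms containing $y$ become
$$-\frac{\langle y,a_{t+2}\rangle}{2\beta}-\frac{\|y\|^2}{4L}\le\frac L{4\beta^2}\|a_{t+2}\|^2.$$
For $t=T-1$, use (8) alone. Its terms containing $y$ are at most $\frac L4\|v_T\|^2$.

Now sum over $t$. The inner products $\langle d_t,v_{t+1}\rangle$ are summed by (6). Telescoping and (7) give
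$$\|d_0\|^2+\sum_{t=1}^{T-1}\langle d_t-d_{t-1},d_t\rangle=\frac12\|d_{T-1}\|^2+\frac12\sum_{t=0}^{T-1}\|d_t-d_{t-1}\|^2\ge\frac{\beta^2Q}{2\eta^2}.$$
The coefficient of $Q$ is therefore $\frac L{4\beta^2}-\frac\alpha{2\eta}-\frac\beta{4\eta}$, as claimed. By Cauchy–Schwarz and (7), the error terms total at most $(1+2/\beta)\sqrt{\Xi W}$. ∎

**Proof of Theorem 1.** Let $\Phi_t\ge0$ be the gap that defines $D$, evaluated at $x_t$. In both cases $\Phi_0=D$ and $A_T\ge\Phi_T-\Phi_{T-1}$. We first show that, for a constant $c\ge0$,
$$\Phi_T+c(\Phi_T-\Phi_{T-1})+\frac{\beta\delta}\eta W\le2D+\frac3\beta\sqrt{\Xi W}.\tag{10}$$

*Case (a).* We have $\Phi_T-D\le\sum_{t=1}^TA_t$. The coefficient of $W$ in Lemma 2 equals $-\beta^2\delta/\eta$. This gives (10) with $c=\alpha/\beta$.

*Case (b).* Here we use
$$S(\Phi_t-\Phi_{t-1})\le(S-1)A_t+\min_s\Delta_t^s.$$
Add $(S-1)/\beta$ times Lemma 2 to Lemma 3. The coefficient of $W$ is
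$$\frac{L[2(S-1)(1+\alpha)+\beta]}{4\beta}-\frac{S\beta}\eta=-\frac{S\beta\delta}\eta.$$
The remaining terms are controlled using
$$\frac{\eta L}{4\beta^2}<\frac S{2S-1+(2S-3)\alpha}\le\frac S{2S-1},\qquad \beta\le\frac{2S-1}{2S}.\tag{11}$$

- *The term in $\|v_T\|^2$.* Its coefficient is $L/4-(S-\frac12)\alpha/\eta$. This is nonpositive, because $\eta L/4\le\frac{2S-1}{4S}\le(S-\frac12)\alpha$.

- *The term in $Q$.* Its coefficient is nonpositive provided
$$\frac{\eta L}{4\beta^2}\le\frac{(S-1)\alpha}\beta+\frac{1+\alpha}4.$$
The right side is at least $\frac{S-1}{2S-1}+\frac14+\frac1{8S}$. For $S\ge3$ this exceeds $\frac S{2S-1}$. For $S=2$ it equals $31/48$, while (11) and $\alpha\ge1/4$ bound the left side by $8/13<31/48$.

- *The initial term.* Since $u_0^s$ is exact, $\|d_0\|^2\le\frac1S\sum_s\|\nabla f_s(x_0)\|^2\le2LD$. By (11), $\eta L/\beta\le2$. Hence $\frac\eta{2\beta}\|d_0\|^2\le2D\le SD$.

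- *The error term.* Its coefficient is $(2S+\beta)/\beta\le3S/\beta$.

Dividing by $S$ gives (10) with $c=(S-1)\alpha/(S\beta)$.

*Taking expectations.* We use the standard variance bound of Fang et al. (2018). The error $u_t^s-\nabla f_s(x_t)$ vanishes at the start of each epoch. Within an epoch it is a martingale, whose increment at time $t$ has conditional second moment at most $\bar L^2\|v_t\|^2/b$. Summing over $s$ and $t$ gives
$$\mathbb E\,\Xi\le\frac{S\bar L^2q}b\,\mathbb EW\le\frac{\beta^4\delta^2}{36\eta^2}\,\mathbb EW.$$
For exact runs, $\Xi=0$. All expectations are finite, because there are finitely many sample paths up to time $T$. Cauchy–Schwarz in (10) yields
$$\mathbb E\Phi_T+c(\mathbb E\Phi_T-\mathbb E\Phi_{T-1})+\frac{\beta\delta}{2\eta}\mathbb EW\le2D.$$

The sequence $\mathbb E\Phi_T$ is nonnegative, so its increments have nonnegative limit superior. Also, $\mathbb EW$ is nondecreasing in $T$. It follows that $\mathbb EW\le4\eta D/(\beta\delta)$ for every $T$.

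Finally, $\|d(x_t)\|\le\|d_t\|+E_t$. By (7),
$$\sum_{t=0}^{T-1}\mathbb E\|d(x_t)\|^2\le\frac8{\eta^2}\mathbb EW+2\,\mathbb E\,\Xi\le\frac9{\eta^2}\mathbb EW\le\frac{36D}{\eta\beta\delta}.\qquad∎$$

## Appendix B. Proof of Failure Above the Thresholds

Building counterexamples by interpolation, and using rotating orbits for heavy ball, are ideas from Goujaud et al. (2023, 2025). We add a slow second motion, along which the objectives exchange roles.

### B.1 Starting from rest

A run from rest generally cannot land exactly on a heavy-ball cycle (see Hernanz, 2026). One extra coordinate removes this difficulty.

**Lemma 4.** *Let $(\bar x_t)_{t\ge0}$ satisfy (1) for $t\ge1$. Let $\xi>0$, and let $I\subset(0,2/\eta)$ be a nonempty open interval. There are $\ell\in I$, $M>0$ and smooth compactly supported functions $\psi_s(x,\zeta)$ with the following properties.*

1. *$\|\nabla^2\psi_s\|\le\xi$, and $\psi_s=0$ where $|\zeta|\ge M/2$.*
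2. *For the objectives $\hat f_s(x,\zeta)=f_s(x)+\frac\ell2(\zeta-M)^2+\psi_s(x,\zeta)$, the exact run from rest at $(\bar x_0,0)$ has the form $(\bar x_t,\zeta_t)$, with $\zeta_t\to M$.*
3. *Their minimum-norm direction is nonzero at $t=0$, and has norm at least $\|d(\bar x_t)\|$ for $t\ge1$.*

*Proof.* Define $e_{-1}=e_0=0$ and
$$e_{t+1}=e_t+\alpha(e_t-e_{t-1})-\eta\ell(e_t-1).$$
For $\ell\in I$, both characteristic roots lie in the open unit disk, so $e_t\to1$. For $t\ge1$, $e_t$ is a polynomial in $\ell$ of degree $t$. We can therefore choose $\ell\in I$ with $e_t\ne0$ for all $t\ge1$. Then $r=\min\{\frac12,\inf_{t\ge1}|e_t|\}$ is positive.

Let $\chi$ be smooth, supported in the open unit ball, and equal to one near the origin. Set
$$\psi_s(x,\zeta)=\Big\langle\frac{\bar x_0-\bar x_1}\eta-\nabla f_s(\bar x_0),\ x-\bar x_0\Big\rangle\,\chi\Big(\frac{(x-\bar x_0,\zeta)}{rM}\Big).$$
Its Hessian is $\mathcal O(1/M)$, so property 1 holds for large $M$.

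At $(\bar x_0,0)$, all gradients equal $((\bar x_0-\bar x_1)/\eta,-\ell M)$. The first step thus reaches $(\bar x_1,Me_1)$. For $t\ge1$, the point $(\bar x_t,Me_t)$ lies outside the supports of the $\psi_s$. All gradients there have the same last coordinate, so the direction is $(d(\bar x_t),\ell M(e_t-1))$. Induction gives $\zeta_t=Me_t$ and the remaining claims. ∎

### B.2 The helix

We take $L=1$ and treat discrete time ($t\in\mathbb Z$) and continuous time ($t\in\mathbb R$) together. Identify $\mathbb R^2$ with $\mathbb C$. In discrete time, put
$$\gamma=\frac\beta\eta,\qquad\sigma=\frac{1+\alpha}{2\beta},\qquad c(\theta)=\frac{(1+\alpha)(1-\cos\theta)-i\beta\sin\theta}\eta.\tag{12}$$
In continuous time, put $\sigma=1/\gamma$ and $c(\theta)=\theta^2-i\gamma\theta$. In both cases, $e^{i\theta t}$ solves the dynamics when the direction is $c(\theta)e^{i\theta t}$.

The number
$$\nu(\theta)=1-i\,\frac{\operatorname{Re}c(\theta)}{\operatorname{Im}c(\theta)}$$
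is orthogonal to $c(\theta)$ as a vector in $\mathbb R^2$. As $\theta\to0$,
$$\operatorname{Re}c=\mathcal O(\theta^2),\qquad\operatorname{Im}c=-\gamma\theta+\mathcal O(\theta^3),\qquad\operatorname{Im}\nu=\sigma\theta+\mathcal O(\theta^3).\tag{13}$$
In continuous time, the last two remainders are zero.

Fix $h\in(0,1]$. For a large integer $m$, let $\theta=2\pi/m$, $N=Sm^2$ and $\omega=2\pi/N$. Define
$$y_t=e^{i\theta t}/\theta,\qquad x_t=(y_t,z_t),\qquad d_t=(c(\theta)y_t,\,d_t^z),$$
with one of two choices for the slow motion:

- **Line:** $z_t=ht\in\mathbb R$ and $d_t^z=-\gamma h$.
- **Circle:** $z_t=(h/\omega)e^{i\omega t}\in\mathbb C$ and $d_t^z=c(\omega)z_t$.

Then $x_t$ solves the dynamics with direction $d_t$, and $\|d_t\|$ is a positive constant. In the circle case, $x_t$ is $N$-periodic.

An objective is specified by a *profile* $\varphi(t)\in[0,1]$ and a number $\tau\in[0,1]$. In continuous time we always take $\tau=0$. Its prescribed gradients are
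$$g_t=d_t+\varphi(t)\,(\nu(\theta)y_t,\,0).\tag{14}$$
Its prescribed values satisfy $F_0=0$ and $F_{t+1}-F_t=w_\tau(\varphi(t))$, or $\dot F_t=w_0(\varphi(t))$ in continuous time, where
$$w_\tau(\varphi)=\sigma\varphi-\gamma(1+h^2)+\tfrac\tau4(1-\varphi^2).$$

**Lemma 5.** *Fix $\Lambda\ge0$. The following holds for all sufficiently large $m$, uniformly in $\tau$ and in all $(\Lambda/N)$-Lipschitz profiles $\varphi$. In the circle case, assume that $\varphi$ and $F$ are $N$-periodic. Then there is a $1$-smooth $f$ with $f(x_t)=F_t$ and $\nabla f(x_t)=g_t$ for all $t$. If $F$ is bounded, $f$ can be chosen bounded.*

*Proof.* We verify (4) for the times $t$ and $t+k$, where $k\ne0$. In the circle case we may assume $|k|\le N/2$. Constants below do not depend on $m$, $t$, $k$, $\tau$ or the profile.

*Freezing the profile.* Write $\varphi=\varphi(t)$ and $\kappa=c(\theta)+\varphi\nu(\theta)$. Replacing $\varphi(t+k)$ by $\varphi$ changes $g_{t+k}$ by $\mathcal O(|k|/(N\theta))=\mathcal O(|k|/m)$. The differences of positions and of frozen gradients are $\mathcal O(|k|)$. Hence the right side of (4) changes by $\mathcal O(k^2/m)$. Also,
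$$F_{t+k}-F_t=k\,w_\tau(\varphi)+\mathcal O(k^2/N).$$

After freezing, the right side of (4) equals $Y_k+Z_k$, where
$$Y_k=\theta^{-2}\big[\operatorname{Im}\kappa\,\sin k\theta+(1-|\kappa|^2)\sin^2(k\theta/2)\big].$$
For the line, $Z_k=-\gamma h^2k+h^2k^2/4$. For the circle,
$$Z_k=h^2\omega^{-2}\big[\operatorname{Im}c(\omega)\,\sin k\omega+(1-|c(\omega)|^2)\sin^2(k\omega/2)\big].$$
By (13), $\operatorname{Im}\kappa=(\sigma\varphi-\gamma)\theta+\mathcal O(\theta^3)$ and $|\kappa|^2=\varphi^2+\mathcal O(\theta^2)$.

*Distant times.* We have $Y_k\ge-C|k|-C\theta^2k^2$ and $|w_\tau|\le C$. In the circle case, $|\sin(k\omega/2)|\ge|k|\omega/\pi$. Thus, in both cases, $Z_k\ge h^2k^2/11-C|k|$ for large $m$. Consequently there is a constant $k_0$ such that (4) holds for $|k|>k_0$ and all large $m$.

*Nearby times.* Uniformly for $0<|k|\le k_0$, as $m\to\infty$,
$$Y_k+Z_k-k\,w_\tau(\varphi)=\frac{1-\varphi^2}4(k^2-\tau k)+\frac{h^2}4k^2+o(1)\,k^2.$$
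The remainder has this form in discrete time because $|k|\ge1$. In continuous time it does because the imaginary parts in (13) are exact.

The first term on the right is nonnegative, since either $k$ is an integer or $\tau=0$. The second absorbs the remainder and the freezing errors. This proves (4), and Lemma 1 supplies $f$.

*Boundedness.* For fixed $m$, the vectors $g_t$ are bounded. Suppose $F$ is bounded too. Add the data $(x,0,0)$ at every $x$ whose distance from $\{x_t\}$ is at least $R$. For large $R$, the term $\frac14\|x-x_t\|^2$ dominates in (4), so the enlarged family is admissible. The resulting function vanishes at the added points. Every other point is within $R$ of some $x_t$, so smoothness bounds the function there. ∎

Suppose $S$ objectives are built in this way, and at each time at least one profile vanishes. By (14), the gradients lie on a line through $d_t$ orthogonal to $d_t$, and one of them equals $d_t$. Therefore
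$$d(x_t)=d_t\quad\text{for all }t,\tag{15}$$
and $x_t$ is an exact trajectory.

### B.3 Proof of Theorem 2

We first take $L=1$ and allow a nonzero initial velocity.

*(a)* The condition $\eta>\eta_\infty$ says that $\gamma<\sigma$. Choose $h$ with $\gamma(1+h^2)\le\sigma$, and use the line with $\tau=0$. For $s<S$, take the constant profile $\varphi_s=\gamma(1+h^2)/\sigma$. Then $F\equiv0$, so these objectives can be chosen bounded. Take $\varphi_S=0$. Now (15) gives a trajectory in $\mathbb R^3$ along which $\|d\|$ is constant and positive.

*(b)* The condition $\eta>\eta_S$ says that
$$\Big(1-\frac1S\Big)\sigma+\frac1{4S}-\gamma>0.\tag{16}$$
Use the circle. Define the $1$-periodic, $(1/h)$-Lipschitz function
$$p(u)=\min\big\{1,\ h^{-1}\operatorname{dist}(u,[0,1/S]+\mathbb Z)\big\},$$
and the profiles $\varphi_s(t)=\tau\,p(t/N-s/S)$. At every time, at least one profile vanishes.

It remains to make the values periodic. Their mean increment over one period is
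$$J(\tau)=\frac1N\sum_{t=0}^{N-1}w_\tau\big(\tau p(t/N)\big).$$
This is the same for every $s$, because $S$ divides $N$. The function $J$ is continuous, and $J(0)=-\gamma(1+h^2)<0$. As $m\to\infty$ and then $h\to0$, $J(1)$ tends to the left side of (16).

Fix $h$ small, and then $m$ large, so that $J(1)>0$ and Lemma 5 applies with $\Lambda=1/h$. Choose $\tau$ with $J(\tau)=0$. Lemma 5 and (15) give bounded objectives on $\mathbb R^4$ with a periodic trajectory along which $\|d\|$ is constant and positive.

*General $L$ and the start from rest.* Choose $L'<L$ such that $\eta$ still exceeds the relevant threshold computed with $L'$. Perform the construction with step size $\eta L'$, and multiply the objectives by $L'$. Apply Lemma 4 with $I=(0,\min\{L',2/\eta\})$ and $\xi=L-L'$. The new objectives are $L$-smooth. Those that were bounded below remain so, and a bounded trajectory remains bounded. ∎

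## Appendix C. Proof for Strongly Convex Objectives

**Proof of Theorem 3.** It suffices to construct two objectives, since the others can be copies. Let $\ell_0=(L+\mu)/2$. Choose $\theta\in(0,\pi/2]$ with $(1+\alpha)(1-\cos\theta)=\eta\ell_0$. By (12), $c(\theta)=\ell_0(1-i\tau)$, where
$$\tau=\frac{\beta\sin\theta}{\eta\ell_0}\le\beta\sqrt{\frac2{\eta\ell_0}}\le2c_0\Big(1-\frac\mu L\Big).$$
We take $c_0\le1/2$, so that $\tau\le1$.

Fix smooth, nonnegative, $2\pi$-periodic functions $p_1,p_2$ with mean one and disjoint supports. Let $P_s$ be a primitive of $p_s-1$, which is periodic. Fix a smooth $\chi$ supported in $(1/2,3/2)$ and equal to one near $1$. Define
$$f_s(re^{i\vartheta})=\frac{\ell_0}2r^2+\ell_0\tau\,\chi(r)\big[P_s(\vartheta)+\tau(r-1)p_s(\vartheta)\big].$$

The Hessian of the second term has norm at most $C_1\ell_0\tau$, for an absolute constant $C_1$. If $c_0\le1/(8C_1)$, this is at most $\xi:=(L-\mu)/4$. The Hessians of $f_s$ then have spectrum in $[\mu+\xi,L-\xi]$. Both functions equal $\ell_0r^2/2$ near the origin, which is therefore their common minimizer.

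On the unit circle,
$$\nabla f_s(e^{i\vartheta})=\ell_0\big[1+\tau^2p_s+i\tau(p_s-1)\big]e^{i\vartheta}=(1+i\tau p_s)\,c(\theta)e^{i\vartheta}.$$
At each angle, one of $p_1,p_2$ vanishes. Hence $d(e^{i\vartheta})=c(\theta)e^{i\vartheta}$, and $\bar x_t=e^{i\theta t}$ solves (1).

Apply Lemma 4 with this $\xi$ and $I=(\mu+\xi,L-\xi)$. The new objectives are $\mu$-strongly convex and $L$-smooth, with common minimizer $(0,M)$. The run $(e^{i\theta t},\zeta_t)$ stays at distance at least one from it, and its direction is bounded away from zero. ∎

## Appendix D. Proof in Continuous Time

**Proof of Theorem 4(a).** Put $\rho=1-1/S$, and write $d=d(x(t))$. The function $D_s=\langle\nabla f_s(x),\dot x\rangle$ is locally Lipschitz. By smoothness, (2) and (3), almost everywhere
$$\dot D_s\le L\|\dot x\|^2+\langle\nabla f_s(x),\ddot x\rangle\le-\gamma D_s+L\|\dot x\|^2-\|d\|^2.$$
Let $A$ solve $\dot A=-\gamma A+L\|\dot x\|^2-\|d\|^2$ with $A(0)=\max_sD_s(0)$. Then $D_s\le A$ for all $s$. Since $d$ is a convex combination of the gradients, we also have $\min_sD_s\le\langle d,\dot x\rangle$.

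The average gap $\Phi=\frac1S\sum_s(f_s(x)-\inf f_s)$ therefore satisfies
$$\dot\Phi\le A,\qquad\dot\Phi\le\rho A+\tfrac1S\langle d,\dot x\rangle.$$
Equation (2) gives
$$\|d\|^2=\|\ddot x\|^2+\gamma^2\|\dot x\|^2+\gamma\tfrac{d}{dt}\|\dot x\|^2,\qquad\langle d,\dot x\rangle=-\gamma\|\dot x\|^2-\tfrac12\tfrac{d}{dt}\|\dot x\|^2.$$
Integrate the second bound on $\dot\Phi$, using the equation for $A$ and these identities. Then use $A(T)\ge\dot\Phi(T)$ and discard a nonnegative multiple of $\|\dot x(T)\|^2$. The result is
$$\Phi(T)+\frac\rho\gamma\dot\Phi(T)+\frac1\gamma\int_0^T\big[(\gamma^2-\rho L)\|\dot x\|^2+\rho\|\ddot x\|^2\big]\,dt\le C,$$
where $C$ depends only on the initial data and the parameters.

Since $\Phi\ge0$, there are arbitrarily large $T$ with $\dot\Phi(T)\ge-1$. Hence $\dot x$ and $\ddot x$ are square integrable. It follows that $d$ is square integrable and $\dot x$ is bounded. The function $x\mapsto\|d(x)\|$ is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions. Thus $\|d(x(t))\|$ is Lipschitz in $t$ and square integrable, so it tends to zero. ∎

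**Proof of Theorem 4(b).** Rescale time so that $L=1$. The hypothesis becomes $\rho\sigma-\gamma>0$, with $\sigma=1/\gamma$. Use the continuous-time circle of Appendix B.2, with profiles $\varphi_s(t)=\upsilon\,p(t/N-s/S)$. Here $p$ is as in Appendix B.3 and $\upsilon\in[0,1]$.

The mean of $\dot F$ over a period is
$$\sigma\upsilon\int_0^1p(u)\,du-\gamma(1+h^2).$$
As $h\to0$, the integral tends to $\rho$. For small $h$, some $\upsilon\in(0,1)$ therefore makes this mean zero, so that $F$ is periodic. Lemma 5 and (15) give the required objectives and periodic solution. ∎
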